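# An O(√log n) approximation algorithm for minimum bisection in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $\delta>0$, an exactly balanced bisection of an $n$-vertex graph with arbitrary capacities, whose capacity is within a factor of $O_\delta(\sqrt{\log n})$ of the minimum, can be found in time $2^{O(n^\delta)}$. The best previously published ratio is $O(\log n)$, attained in polynomial time [23]. The same ratio is obtained for partitions into $q$ parts of prescribed sizes, with an additional factor of $n^{O(q)}$ in the running time. It is also obtained for metric labeling, when the label metric is of negative type and the data are polynomially bounded integers.

## 1 Introduction

**Minimum bisection.** Let $G=(V,E)$ be an undirected graph on $n$ vertices, with nonnegative capacities $c(e)$. A *bisection* splits $V$ into two sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Its capacity is the total capacity of the edges between the two sets, and the goal is to make this as small as possible. More generally, one may prescribe the sizes $n_1,\dots,n_q$ of $q$ parts.

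Both problems are cases of *minimum cost labeling*. Here we are also given a metric $\Delta$ on a set of labels $[q]=\{1,\dots,q\}$, and assignment costs $h(x,i)\in[0,\infty]$. For a labeling $\ell:V\to[q]$, put
$$\mathrm{cost}(\ell)=\sum_{e=\{x,y\}\in E}c(e)\,\Delta(\ell(x),\ell(y)).$$
We wish to minimize $\mathrm{cost}(\ell)+\sum_x h(x,\ell(x))$, possibly subject to the condition that label $i$ is used exactly $n_i$ times. Without that condition this is the *metric labeling* problem. The metric is of *negative type* if there are Euclidean vectors $z_i$ with $\|z_i-z_j\|^2=\Delta(i,j)$. All $\ell_1$ metrics are of negative type. In particular, so is the uniform metric, which gives the partition problems.

If the sizes need only be respected up to a constant factor, bisection reduces to finding cuts of small ratio, and a factor of $O(\sqrt{\log n})$ is known [3]. Exact balance is harder to obtain. After a nearly balanced cut is found, a small set must be moved to correct the imbalance, then a smaller one, and so on. An algorithm thus has to succeed at $\log n$ scales at once.

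**Our results.** We show that, given subexponential time, exact balance can be achieved with the ratio that is known for approximate balance. For every $1\le a\le\ln n$ we approximate minimum bisection
$$\text{within a factor of } O\!\left(\frac{\log n}{\sqrt a}\right)\quad\text{in time}\quad \exp\!\left(\left(\frac{2\ln n}{a}\right)^{O(a)}\right).\tag{1}$$
Taking $a$ to be a small multiple of $\ln n$ gives the ratio $O_\delta(\sqrt{\log n})$ in time $2^{O(n^\delta)}$. The ratio $\sqrt{\log n}\,\log\log n$ is reached in time $2^{n^{o(1)}}$. Hence achieving that ratio is not NP-hard, unless the Exponential Time Hypothesis fails. We do not obtain an improvement in polynomial time.

The tradeoff (1) holds for $q$ parts of prescribed sizes, with the time multiplied by $n^{O(q)}$. It also holds for minimum cost labeling with a metric of negative type, if $q$ and the numerical data are polynomially bounded integers. The factor $n^{O(q)}$ is needed only when sizes are prescribed.

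All of these follow from one structural theorem. A *prediction tree* is a hierarchical decomposition of $V$ in which each cluster may query the labels of some vertices. When an edge is split by the decomposition, the answers received so far are used to predict a label for it, and each endpoint pays its distance from the prediction. This never underestimates the true cost, and it can be minimized by dynamic programming. Under the above assumptions on the data, we show that $n^\delta$ queries per cluster suffice for an expected overestimate of $O_\delta(\sqrt{\log n})$. For ordinary trees the overestimate can be $\Omega(\log n)$ [15].

Here is an outline of the construction. We start from a solution of a semidefinite relaxation, which we think of as a random labeling. Given the answers to the current queries, each vertex has some remaining variance. We would like to halve most of these variances with few new queries. This is possible when the covariance matrix has approximately low rank, which in general it does not. We therefore first cut off a set on which the functions of low energy form a space of small dimension. The covariance vectors need not have low energy, but a Gaussian smoothing replaces them by nearby vectors that do.

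The smoothing loses the square root of the local growth of the metric, measured at the scale of the current variance. Cutting off the set loses the square root of the logarithmic drop in volume. Each of these two quantities adds up to $O(\log n)$ over the entire recursion. The product of their square roots therefore does so too, and allowing a larger dimension divides it by $\sqrt a$. No further factor is lost to the number of scales.

**Related work.** Leighton and Rao [19] gave an $O(\log n)$ approximation for the minimum cut ratio with uniform demands, and used it to find approximately balanced cuts. Aumann and Rabani [4] and Linial, London, and Rabinovich [20] obtained $O(\log k)$ for $k$ arbitrary demands by embedding the metric of the relaxation in a normed space. In [4] a cut is then extracted by integrating over thresholds, and we end our basic step in the same way. Arora, Rao, and Vazirani [3] improved the ratio to $O(\sqrt{\log n})$ for uniform demands, and Chang, Naor, and Ren [7] did so for arbitrary demands.

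For exact bisection, Feige and Krauthgamer [11] gave an $O(\log^2 n)$ approximation, which becomes $O(\log^{3/2}n)$ with [3]. Räcke [23] reached $O(\log n)$ using distributions over trees, derived from the tree embeddings of Fakcharoenphol, Rao, and Talwar [10]. We follow his plan of building a decomposition against one metric and then applying duality. For sets of size about $s$, Bansal et al. [5] give a bicriteria ratio of $O(\sqrt{\log n\log(n/s)})$. Metric labeling has an $O(\log q)$ approximation [17, 10], and its version with capacities has an $O(\log n)$ approximation for fixed $q$ [1]. Tradeoffs for the cut ratio in nearly exponential time appear in [8, 21].

Several of our ingredients have earlier sources. Decomposing a graph into pieces with few small eigenvalues is due to Arora, Barak, and Steurer [2]. Our Lemma 9 combines their idea with the spectral profile method [13]. Reducing variance by conditioning comes from [6, 14, 24]. The Gaussian smoothing is adapted from the extension theorem of Johnson and Lindenstrauss [16], as presented by Mendel [22]. Local growth was used to combine scales in [10, 18], and a square root dependence on it was first proved in [7], by a different argument. We also use the volume potential familiar from [9], and a discrete form of the quasihyperbolic metric [12].

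## 2 Prediction Trees

In this section the capacities are positive integers, and $\Delta$ is an integer-valued metric of negative type. Let $N\ge3$ be an upper bound on $n$, on the capacities, and on the values of $\Delta$. Put
$$T=8\ln N,\qquad \beta=N^{-3},$$
and fix $1\le a\le\ln N$. All constants in this section are absolute.

A *prediction tree* $\mathcal T$ of *width* $r$ is a rooted tree with leaf set $V$. Each node $t$ has a *query set* $W_t\subseteq V$ of size at most $r$, which contains the query set of its parent. For an edge $e$, let $W_e$ be the query set of the least common ancestor of its endpoints. The tree also specifies a *predictor* $\pi_e:[q]^{W_e}\to[q]$. Writing $\ell_W$ for the restriction of $\ell$ to $W$, define
$$\mathrm{cost}_{\mathcal T}(\ell)=\sum_{e=\{x,y\}}c(e)\Big[\Delta\big(\ell(x),\pi_e(\ell_{W_e})\big)+\Delta\big(\ell(y),\pi_e(\ell_{W_e})\big)\Big].$$
By the triangle inequality, $\mathrm{cost}_{\mathcal T}(\ell)\ge\mathrm{cost}(\ell)$.

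We construct a tree from a solution of the following relaxation, of *level* $r\ge1$. Its variables form a probability distribution $P_U$ on $[q]^U$ for each $U\subseteq V$ with $|U|\le r+2$.

$$\begin{array}{l}\text{The distributions agree on the intersections of their domains.}\\[2pt] \Big(\Pr[\ell_W=\sigma,\ \ell(x)=i,\ \ell(y)=j]\Big)_{(x,i),(y,j)}\succeq0\qquad\forall\,|W|\le r,\ \sigma\in[q]^W.\end{array}\tag{SDP}$$

Every distribution over labelings gives a feasible solution. Conversely, a feasible solution defines the expectation of any function of at most $r+2$ labels, and hence of sums of such functions.

Fix a feasible solution. Define a metric on $V$ by
$$d(x,y)=\mathbb E\,\Delta(\ell(x),\ell(y))+\beta\qquad(x\ne y).$$
Put $Z_x=z_{\ell(x)}$, and for $|W|\le r$ let
$$C_W(x,y)=\mathbb E\big\langle Z_x-\mathbb E[Z_x\mid\ell_W],\ Z_y-\mathbb E[Z_y\mid\ell_W]\big\rangle,\qquad \mathrm{Var}_W(x)=C_W(x,x).$$
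The constraints say that, given $\ell_W$, the square of any linear combination of label indicators has nonnegative expectation. Constants are such combinations, so $C_W$ is positive semidefinite. Choose vectors $v^W_x$ with Gram matrix $C_W$.

**Fact 1** *For $|W|\le r$ and $x,y\in V$:*

1. *$\|v^W_x-v^W_y\|^2\le d(x,y)$.*
2. *$|\mathrm{Var}_W(x)-\mathrm{Var}_W(y)|\le d(x,y)$.*
3. *Some $\pi:[q]^W\to[q]$ satisfies $\mathbb E\,\Delta(\ell(x),\pi(\ell_W))\le2\,\mathrm{Var}_W(x)$.*
4. *If $|W|<r$, then $\mathrm{Var}_{W\cup\{y\}}(x)\le\mathrm{Var}_W(x)$, and*
$$C_W(x,y)^2\le\big(\mathrm{Var}_W(x)-\mathrm{Var}_{W\cup\{y\}}(x)\big)\,\mathrm{Var}_W(y).$$

**Proof.** The left side of part 1 is the expected conditional variance of $Z_x-Z_y$, which is at most $\mathbb E\|Z_x-Z_y\|^2$.

Given $\ell_W$, draw two independent labelings $\ell,\ell'$ of $\{x,y\}$. Then $\mathrm{Var}_W(x)=\frac12\mathbb E\,\Delta(\ell(x),\ell'(x))$, and likewise for $y$. Part 2 follows from the triangle inequality. For part 3, fix the best value of $\ell'(x)$ for each value of $\ell_W$.

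Finally, let $Y=\mathbb E[Z_x\mid\ell_{W\cup\{y\}}]-\mathbb E[Z_x\mid\ell_W]$. The decrease in variance is $\mathbb E\|Y\|^2$, and $C_W(x,y)=\mathbb E\langle Y,Z_y-\mathbb E[Z_y\mid\ell_W]\rangle$. Cauchy–Schwarz gives part 4. ∎

The internal nodes of our tree are *pieces* $(U,W)$, where $U$ is the set of leaves below the node and $W$ is its query set. For a given piece, put
$$\varepsilon_x=\mathrm{Var}_W(x)+\beta\quad(x\in V),\qquad\varepsilon_e=\min\{\varepsilon_x,\varepsilon_y\}\quad(e=\{x,y\}).$$
Suppose that $e$ is split at this piece. Take the predictor of Fact 1(3) for the endpoint of smaller variance. Then $e$ contributes at most
$$c(e)\big(4\varepsilon_e+d(e)\big)\tag{2}$$
to $\mathbb E\,\mathrm{cost}_{\mathcal T}$.

Call an edge *active* if both endpoints are in $U$ and $\varepsilon_e\ge K\sqrt T\,d(e)$. The constant $K\ge4$ is fixed below. Inactive edges are cheap to split. Shrinking $U$ or enlarging $W$ can only remove active edges.

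The *volume* of $e$ is $w(e)=c(e)d(e)$. Let $X$ be the set of endpoints of active edges, and let $\mu(x)$ be the total volume of the active edges at $x$. Then
$$\mu(x)\ge\beta\quad(x\in X),\qquad\mu(X)\le2N^4\le e^T\beta.\tag{3}$$

To measure progress, write $B_d$ for closed balls in $(V,d)$, set $\rho=10^{-4}$, and define
$$\Psi(x,\varepsilon)=\log_2\frac\varepsilon\beta+\sum_{j=0}^5\ln|B_d(x,2^j\rho\varepsilon)|.$$
This function is nondecreasing in $\varepsilon$, and lies between $0$ and $O(T)$ for $\beta\le\varepsilon\le N$. Moreover,
$$\Psi(x,\varepsilon)-\Psi(x,\varepsilon/2)=1+\ln\frac{|B_d(x,32\rho\varepsilon)|}{|B_d(x,\rho\varepsilon/2)|}.\tag{4}$$
The *potential* of the piece is
$$\Theta(U,W)=\sum_{x\in X}\mu(x)\Big(\Psi(x,\varepsilon_x)+\ln\frac{\mu(X)}\beta\Big).$$
It is zero if there are no active edges, and always $0\le\Theta(U,W)\le C_0T\mu(X)$ for a constant $C_0$.

Let $R=(2T/a)^{O(a)}$ be an integer bounding the rank in Lemma 9 of the appendix. The next lemma is the basic step of the construction.

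**Lemma 2** *Let $(U,W)$ be a piece that has an active edge, with $|W|\le r-256R$. One can find a nonempty $S\subseteq X$ and a set $W'\supseteq W$ with $|W'\setminus W|\le256R$, such that*
$$\sqrt a\sum_{e\in\partial S}c(e)\varepsilon_e+\mu(S)\ \le\ C_1\big(\Theta(U,W)-\Theta(S,W')-\Theta(U\setminus S,W)\big).\tag{5}$$
*Here $C_1$ is a constant, $\partial S$ is the set of active edges with exactly one endpoint in $S$, and all quantities on the left refer to $(U,W)$.*

**Proof.** *Rescaling the metric.* Let $D_0$ be the shortest path metric of the complete graph on $V$, with lengths $d(x,y)/\min\{\varepsilon_x,\varepsilon_y\}$, and let $D=D_0/\rho$. Summing Fact 1(2) along a path gives $|\ln(\varepsilon_x/\varepsilon_y)|\le D_0(x,y)$. If $D_0(x,y)\le1/2$, then $\varepsilon\le2\varepsilon_x$ along a shortest path from $x$ to $y$, so
$$d(x,y)\le2\varepsilon_xD_0(x,y).$$
In the other direction, $d(x,y)\le\rho\varepsilon_x/2$ implies $\varepsilon_y\ge\varepsilon_x/2$, and so $D(x,y)\le1$. Together with (4), these give
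$$\tau(x):=1+\ln\frac{|B_D(x,13)|}{|B_D(x,1)|}\le\Psi(x,\varepsilon_x)-\Psi(x,\varepsilon_x/2).\tag{6}$$

Apply Lemma 8 of the appendix to $(V,D)$. It gives weights $b(x)\ge1$ with $b(x)^2\le4\tau(x)\le4T$. For $e=\{x,y\}$ put $b_e=\max\{b(x),b(y)\}$. If $e$ is active, then $D(x,y)\le1/(\rho K\sqrt T)$, and the lemma gives
$$|b(x)-b(y)|\le C_*b_e^2D(x,y)\le\frac{2C_*}{\rho K}\,b_e.$$
Fix $K\ge4C_*/\rho$. Then $b_e\le2\min\{b(x),b(y)\}$ on every active edge.

*Localizing.* Give each active edge the conductance
$$\kappa(e)=\frac{c(e)\,\varepsilon_e^2}{d(e)\,b_e^2}.$$
Apply Lemma 9 to $X,\mu,\kappa$ with $\eta=512(C_*/\rho)^2/a$. This is permitted by (3). We obtain a set $A$, a function $\xi\ge0$ supported on $A$, and a projection $\Pi$ of rank at most $R$. They satisfy $\sum_x\mu(x)\xi_x^2=1$. Put
$$I=\ln\frac{\mu(X)}{\mu(A)},\qquad Q=\sum_x\mu(x)\,\xi_x^2\,b(x)^2\ge1.$$
For the rest of the proof, sums over $e=\{x,y\}$ range over active edges. By the choice of $K$,
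$$\sum_ew(e)\,b_e^2\,(\xi_x^2+\xi_y^2)\le4Q.\tag{7}$$
Since $(c(e)\varepsilon_e)^2=\kappa(e)w(e)b_e^2$, Cauchy–Schwarz and Lemma 9(1) yield
$$\sum_ec(e)\varepsilon_e|\xi_x^2-\xi_y^2|\le\sqrt{\eta I}\,\sqrt{8Q}\le\sqrt{2\eta}\,(I+Q).\tag{8}$$

*The covariance is nearly of low rank.* Let $W'\supseteq W$ be any set of size at most $r$, and put $u_x=v_x^{W'}/\sqrt{\varepsilon_x}$. Then $\|u_x\|\le1$. If $D(x,y)\le5$, Fact 1(1) gives
$$\|u_x-u_y\|\le\sqrt{d(x,y)/\varepsilon_x}+\big|\sqrt{\varepsilon_y/\varepsilon_x}-1\big|\le\sqrt{10\rho}+5\rho\le\tfrac1{16}.$$
Lemma 8 therefore supplies a map $m$ with $\|m(x)-b(x)u_x\|\le\frac3{16}b(x)$ for all $x$, and
$$\|m(x)-m(y)\|\le C_*b_e^2\,\frac{d(e)}{\rho\,\varepsilon_e}$$
on each active edge. By (7),
$$\sum_e\kappa(e)\xi_x\xi_y\|m(x)-m(y)\|^2\le(C_*/\rho)^2\sum_ew(e)b_e^2\xi_x\xi_y\le2(C_*/\rho)^2Q.$$
Write $\|f\|_\mu^2=\sum_{x\in X}\mu(x)\|f(x)\|^2$, and let $\Pi$ act on each coordinate of a vector-valued function. Lemma 9(2) and the choice of $\eta$ give $\|(1-\Pi)(\xi m)\|_\mu\le\sqrt Q/16$. The function $\zeta_x=\xi_xb(x)u_x$ is within $3\sqrt Q/16$ of $\xi m$ in this norm. Hence
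$$\|(1-\Pi)\zeta\|_\mu^2\le Q/16.\tag{9}$$
Note that $b$, $\xi$, and $\Pi$ do not depend on $W'$.

*Choosing the queries.* Define
$$\Phi(W')=\|\zeta\|_\mu^2=\sum_x\mu(x)\xi_x^2b(x)^2\,\frac{\mathrm{Var}_{W'}(x)}{\varepsilon_x}\le Q.$$
Suppose that $\Phi(W')>Q/8$ and $|W'|<r$. Let $\Gamma$ be the operator on $L_2(\mu)$ with kernel $\langle\zeta_x,\zeta_y\rangle$. By (9), $\mathrm{tr}(\Pi\Gamma)=\|\Pi\zeta\|_\mu^2\ge Q/16$. Cauchy–Schwarz for the Hilbert–Schmidt norm gives
$$\sum_{x,y}\mu(x)\mu(y)\langle\zeta_x,\zeta_y\rangle^2\ge\frac{Q^2}{256R}.$$
Add to $W'$ a random vertex $y$, chosen with probability $\mu(y)\xi_y^2b(y)^2/Q$. By Fact 1(4), the variance of $x$ falls by at least $C_{W'}(x,y)^2/\varepsilon_y$. So $\Phi$ falls in expectation by at least
$$\frac1Q\sum_{x,y}\mu(x)\mu(y)\langle\zeta_x,\zeta_y\rangle^2\ge\frac Q{256R}.$$
Start from $W'=W$ and repeatedly add the best vertex. Within $256R$ steps we reach $\Phi(W')\le Q/8$. Fix this $W'$.

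*Choosing the cut.* Put $\varepsilon'_x=\mathrm{Var}_{W'}(x)+\beta$ and $p(x)=\Psi(x,\varepsilon_x)-\Psi(x,\varepsilon'_x)\ge0$. By Markov's inequality, the vertices with $\mathrm{Var}_{W'}(x)\le\varepsilon_x/4$ account for at least half of the sum defining $Q$. Every $x\in X$ has $\varepsilon_x\ge4\beta$, so these vertices have $\varepsilon'_x\le\varepsilon_x/2$. By (6) they satisfy $p(x)\ge\tau(x)\ge b(x)^2/4$. Thus
$$\sum_x\mu(x)\xi_x^2\,p(x)\ge Q/8.$$
Combine this with (8), using $\sum_x\mu(x)\xi_x^2=1\le Q$ and $\eta=O(1/a)$. For a constant $C_1$,
$$\sqrt a\sum_ec(e)\varepsilon_e|\xi_x^2-\xi_y^2|+\sum_x\mu(x)\xi_x^2\le C_1\sum_x\mu(x)\xi_x^2\,(I+p(x)).$$
Each side is an integral, over $0\le\theta<\max\xi^2$, of the same expression with $\xi^2$ replaced by the indicator of $\{\xi^2>\theta\}$. One of these level sets, $S\subseteq A$, therefore satisfies
$$\sqrt a\sum_{e\in\partial S}c(e)\varepsilon_e+\mu(S)\le C_1\sum_{x\in S}\mu(x)(I+p(x)).\tag{10}$$
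There are at most $n$ sets to examine.

In both new pieces the weight of each vertex is at most $\mu(x)$, and the total weight of $(S,W')$ is at most $\mu(A)$. Consequently
$$\Theta(S,W')\le\sum_{x\in S}\mu(x)\Big(\Psi(x,\varepsilon_x')+\ln\frac{\mu(A)}\beta\Big),$$
$$\Theta(U\setminus S,W)\le\sum_{x\in X\setminus S}\mu(x)\Big(\Psi(x,\varepsilon_x)+\ln\frac{\mu(X)}\beta\Big).$$
The drop in potential is thus at least the sum on the right of (10), which proves (5). ∎

We now build the tree, starting with the root $(V,\emptyset)$. A piece with an active edge gets the children $(S,W')$ and $(U\setminus S,W)$ of Lemma 2. The second is omitted if $S=U$. A piece without active edges gets the vertices of $U$ as its children, each with query set $W$.

First we bound the width. The *generation* of a piece is the number of steps of the form $(U,W)\to(S,W')$ on its path from the root. Let $M_0$ be the value of $\mu(X)$ at the root. For $j\ge1$, let $M_j$ be the sum of $\mu(S)$ over the splits whose child $(S,W')$ has generation $j$. These sets $S$ are disjoint, each lies in a set of the previous generation, and weights only decrease along the tree. Hence $M_{j+1}\le M_j$.

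Summing (5) over all splits at or below those children gives
$$\sum_{i>j}M_i\le C_0C_1T\,M_j.$$
So $M_j$ is halved every $\lceil2C_0C_1T\rceil$ generations. By (3), there is a bound $J=O(T^2)$ such that $M_{J+1}<\beta$, which means that generation $J+1$ is empty.

Choose $r=256R(J+1)$. Then Lemma 2 applies to every piece of generation at most $J$. The estimates just made remain valid when only those pieces are split, so no other piece ever arises. The construction ends after at most $nJ$ splits, with width at most $r$. Since $T\le(2T/a)^a$, we have $r=(2\ln N/a)^{O(a)}$.

Next we bound the cost. For each edge, take $\varepsilon_e$ at the piece where it is split. Summing (5) over the whole tree, the edges that are active when split satisfy
$$\sum c(e)\varepsilon_e\le\frac{C_0C_1T}{\sqrt a}M_0\le\frac{2C_0C_1T}{\sqrt a}\sum_{e\in E}w(e).$$
Every other edge has $c(e)\varepsilon_e\le K\sqrt T\,w(e)\le KTw(e)/\sqrt a$. Also $\sum_{e\in E}w(e)\le\mathbb E\,\mathrm{cost}+1$. In view of (2), this proves the following.

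**Theorem 3** *Let the capacities be positive integers, and let $\Delta$ be an integer-valued metric of negative type, with $N$ as above. For $1\le a\le\ln N$ there are*
$$r=(2\ln N/a)^{O(a)}\qquad\text{and}\qquad\alpha=O(\log N/\sqrt a)$$
*with the following property. From any solution of (SDP) of level $r$, one can construct in time $(nq)^{O(r)}N^{O(1)}$ a prediction tree of width $r$ such that*
$$\mathbb E\,\mathrm{cost}_{\mathcal T}\le\alpha\,(\mathbb E\,\mathrm{cost}+1).$$

**Corollary 4** *Under the same assumptions, there is a distribution over prediction trees of width $r$ such that every labeling $\ell$ of positive cost satisfies $\mathbb E_{\mathcal T}\,\mathrm{cost}_{\mathcal T}(\ell)\le2\alpha\,\mathrm{cost}(\ell)$.*

**Proof.** Consider the finite game with payoff $\mathrm{cost}_{\mathcal T}(\ell)/\mathrm{cost}(\ell)$. Given a mixed strategy $\nu$ over labelings of positive cost, let $P(\ell)$ be the distribution proportional to $\nu(\ell)/\mathrm{cost}(\ell)$. The expected payoff of $\mathcal T$ against $\nu$ is $\mathbb E_P\,\mathrm{cost}_{\mathcal T}/\mathbb E_P\,\mathrm{cost}$. Positive costs are at least 1, so Theorem 3 gives a tree with payoff at most $2\alpha$. Apply the minimax theorem. ∎

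## 3 Min-Cost Labeling and Min-Bisection

We keep the assumptions of Section 2, and let $h$ take values in $\{0,\dots,N,\infty\}$. Neither $h$ nor the prescribed sizes appear in (SDP). They are handled entirely on the tree.

**Fact 5** *Let $\mathcal T$ be a prediction tree of width $r$. One can find a feasible labeling whose total cost is at most the minimum of $\mathrm{cost}_{\mathcal T}(\ell)+\sum_xh(x,\ell(x))$ over feasible $\ell$. The time is polynomial in $q^r$, $N$, and the size of $\mathcal T$, multiplied by $n^{O(q)}$ if sizes are prescribed.*

**Proof.** We optimize over feasible $\ell$ together with *answers* $\sigma_t\in[q]^{W_t}$ at all nodes $t$. The answers at a child must extend those at its parent, but they need not agree with $\ell$. The objective is
$$\sum_{x\in V}\Big[h(x,\ell(x))+\sum_{e\ni x}c(e)\,\Delta\big(\ell(x),\pi_e(\sigma_x|_{W_e})\big)\Big].$$
The two endpoints of $e$ inherit the same answers on $W_e$. So the objective is at least the total cost of $\ell$, whatever the answers are. With truthful answers it equals $\mathrm{cost}_{\mathcal T}(\ell)+\sum_xh(x,\ell(x))$.

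The term of $x$ depends only on $\ell(x)$ and $\sigma_x$. The minimum is therefore computed bottom up, with one table entry for each pair $(t,\sigma_t)$. If sizes are prescribed, the table also records how many leaves below $t$ receive each label. ∎

It remains to find a tree that is good for an unknown optimal labeling $\ell^*$. If the optimum $\mathrm{OPT}$ is zero, each connected component has a single label, and dynamic programming over the components finds a solution. Assume then that $1\le\mathrm{OPT}<\infty$. By trying all powers of two up to $2N^4$, we may assume that we know $L\ge1$ with $\mathrm{cost}(\ell^*)\le L\le2\,\mathrm{OPT}$.

Let $\mathcal P$ be the convex set of solutions of (SDP) with $\mathbb E\,\mathrm{cost}\le L$. It lies in $[0,1]^M$, where $M=(nq)^{O(r)}$. It contains the point $P^*$ given by $\ell^*$, and the point $P_0$ given by a constant labeling.

Given $P_i\in\mathcal P$, construct a tree $\mathcal T_i$ by Theorem 3. Its expected cost is a linear function $\langle s_i,P\rangle$ of the solution $P$. The coefficients of $s_i$ are at most $2N^4$, and $\langle s_i,P_i\rangle\le2\alpha L$. If $s_i=0$, stop. Otherwise let $P_{i+1}$ be the point of $\mathcal P$ nearest to $P_i+s_i/\|s_i\|^2$.

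If $\mathrm{cost}_{\mathcal T_i}(\ell^*)>2\alpha L+1$, then $\langle s_i,P^*-P_i\rangle\ge1$. Projection onto $\mathcal P$ does not increase the distance from $P^*$, so
$$\|P_{i+1}-P^*\|^2\le\|P_i-P^*\|^2-\frac1{\|s_i\|^2}.$$
This can happen in at most $4M^2N^8$ consecutive iterations. Hence one of the first $4M^2N^8+1$ trees has $\mathrm{cost}_{\mathcal T_i}(\ell^*)\le2\alpha L+1$. Apply Fact 5 to all of these trees and keep the best labeling. Its total cost is $O(\alpha)\,\mathrm{OPT}$. Taking $N=n^{O(1)}$, we conclude:

**Theorem 6** *Consider minimum cost labeling with a metric of negative type, where $q$, the capacities, the label distances, and the finite assignment costs are integers bounded by a fixed polynomial in $n$. For $1\le a\le\ln n$, a solution within a factor of $O(\log n/\sqrt a)$ of the optimum can be found in time $\exp((2\ln n/a)^{O(a)})$. If the number of vertices with each label is prescribed, the same holds with the time multiplied by $n^{O(q)}$.*

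For partition problems the bound on the capacities can be dropped. We suppress factors polynomial in their encoding length.

**Theorem 7** *Let $G$ have arbitrary nonnegative capacities, and let $1\le a\le\ln n$. A partition into $q$ parts of exactly prescribed sizes, with capacity within a factor of $O(\log n/\sqrt a)$ of the minimum, can be found in time $n^{O(q)}\exp((2\ln n/a)^{O(a)})$. In particular, for every fixed $\delta>0$, minimum bisection can be approximated within $O_\delta(\sqrt{\log n})$ in time $2^{O(n^\delta)}$.*

**Proof.** Delete the edges of capacity zero, and treat the case $\mathrm{OPT}=0$ as above. Otherwise, guess the largest capacity $c_0$ of an edge cut by an optimal partition, and set
$$c'(e)=\min\{\lceil n^2c(e)/c_0\rceil,\ n^5\}.$$
Under $c'$, that partition has capacity at most $n^4$, and also at most $2n^2\,\mathrm{OPT}/c_0$. Apply Theorem 6 with the uniform metric and $h=0$. For large $n$, the resulting partition has capacity less than $n^5$, so it cuts no edge whose capacity was truncated. Its capacity under $c$ is thus at most $c_0/n^2$ times its capacity under $c'$. This proves the first assertion.

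For the second, take $a=t\ln n$. Then $(2\ln n/a)^{O(a)}=n^{O(t\ln(2/t))}$, which is at most $n^\delta$ for a sufficiently small constant $t=t(\delta)$. ∎

**Remark.** As is customary, we have treated convex programming and spectral computations as exact. The uniform distribution over labelings lies in the relative interior of (SDP). Mixing an approximate solution with a tiny multiple of it therefore gives an exactly feasible one, at a negligible change in cost. The remaining estimates are needed only up to constant factors, so polynomially many bits of precision suffice.

## Appendix: Lipschitz Maps and Small Eigenvalues

The first lemma approximates a map that varies little on small balls by one that is Lipschitz at all distances. The loss depends only on the local growth of the space.

**Lemma 8** *There is a constant $C_*$ with the following property. Let $(V,D)$ be a finite metric space, with closed balls $B(x,t)$, and put*
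$$\tau(x)=1+\ln\frac{|B(x,13)|}{|B(x,1)|}.$$
*One can compute in polynomial time weights $b(x)\ge1$ such that, with $b_{xy}=\max\{b(x),b(y)\}$:*

1. *$b(x)^2\le4\tau(x)$ and $|b(x)-b(y)|\le C_*b_{xy}^2D(x,y)$.*
2. *Let $u_x$, $x\in V$, be Euclidean vectors of norm at most 1, with $\|u_x-u_y\|\le1/16$ whenever $D(x,y)\le5$. Then there is a map $m$ such that, for all $x,y$,*
$$\|m(x)-b(x)u_x\|\le\tfrac3{16}b(x),\qquad\|m(x)-m(y)\|\le C_*b_{xy}^2D(x,y).$$

**Proof.** Scan the points in nonincreasing order of $|B(y,1)|$. Keep a point if its distance from every point kept so far exceeds 2. The unit balls around the kept points are disjoint. For $i\ge0$, let $Y_i$ consist of the kept points $y$ with
$$1+\ln\frac{|B(y,11)|}{|B(y,1)|}\le4^i.$$

Every $x$ is within distance 2 of a kept point $y$ with $|B(y,1)|\ge|B(x,1)|$. Since $B(y,11)\subseteq B(x,13)$, we get
$$D(x,Y_i)\le2\quad\text{whenever }4^i\ge\tau(x).\tag{11}$$
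If $y\in Y_i\cap B(x,5)$, then $B(y,1)\subseteq B(x,6)\subseteq B(y,11)$. So $B(y,1)$ contains at least an $e^{-4^i}$ fraction of $B(x,6)$. By disjointness,
$$|Y_i\cap B(x,5)|\le e^{4^i}.\tag{12}$$

We first construct an approximation for each $i$ separately. Let $g$ be a standard Gaussian vector, put $L_i=2^{i+2}$, and define
$$F_i(x,g)=\max\Big\{0,\ \max_{y\in Y_i}\big[\min\{\langle g,u_y\rangle,L_i\}+2L_i(4-D(x,y))\big]\Big\}.$$
This function is 1-Lipschitz in $g$ and $2L_i$-Lipschitz in $x$. Set
$$m_i(x)=\mathbb E[g\,F_i(x,g)]=\mathbb E[\nabla_gF_i(x,g)],$$
where the equality is Gaussian integration by parts. Taking inner products of the first expression with unit vectors shows that $m_i$ is $2L_i$-Lipschitz. The second expression shows that $\|m_i(x)\|\le1$.

Suppose that $D(x,Y_i)\le3$. By (12), except with probability $2e^{4^i}e^{-L_i^2/2}\le1/16$, every $y\in Y_i\cap B(x,5)$ has $|\langle g,u_y\rangle|<L_i$. In that event the term of the nearest point of $Y_i$ is positive, while all terms with $D(x,y)>5$ are negative. The gradient, wherever it exists, is then $u_y$ for some $y\in B(x,5)$. Therefore
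$$\|m_i(x)-u_x\|\le\tfrac1{16}+\tfrac2{16}\qquad\text{if }D(x,Y_i)\le3.\tag{13}$$

To combine these maps, let $\chi_i(x)$ be $2^{i+1}(3-D(x,Y_i))-1$, truncated to $[0,1]$. Take $\chi_i=0$ if $Y_i$ is empty, and $\chi_{-1}=0$. Thus $\chi_i(x)=1$ when $D(x,Y_i)\le3-2^{-i}$, and $\chi_i(x)>0$ only when $D(x,Y_i)<3-2^{-i-1}$. As $Y_i\subseteq Y_{i+1}$, it follows that $\chi_i(x)>0$ implies $\chi_{i+1}(x)=1$. By (11), $\chi_i(x)=1$ when $4^i\ge\tau(x)$.

Hence the numbers $\varphi_i(x)=\chi_i(x)-\chi_{i-1}(x)$ are nonnegative, sum to 1, and vanish outside two consecutive indices. Define
$$b(x)=\sum_i2^i\varphi_i(x),\qquad m(x)=\sum_i2^i\varphi_i(x)\,m_i(x).$$
The weights $b$ depend only on the metric. Let $j(x)$ be the largest index with $\varphi_j(x)>0$. Then $2^{j(x)-1}\le b(x)\le2^{j(x)}$, and either $j(x)=0$ or $4^{j(x)-1}<\tau(x)$. So $b(x)^2\le4\tau(x)$. The bound on $\|m(x)-b(x)u_x\|$ follows from (13).

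Finally, $\varphi_i$ is $2^{i+2}$-Lipschitz, so $\varphi_im_i$ is $12\cdot2^i$-Lipschitz. With $j=\max\{j(x),j(y)\}$, both $|b(x)-b(y)|$ and $\|m(x)-m(y)\|$ are at most
$$12\sum_{i=0}^j4^i\,D(x,y)\le16\cdot4^jD(x,y)\le64\,b_{xy}^2D(x,y).$$
We may take $C_*=64$. ∎

For the second lemma, let $X$ be a finite set with positive weights $\mu(x)$, and with conductances $\kappa(e)\ge0$ on pairs $e=\{x,y\}$. The *energy* of a function is
$$\mathcal E(f)=\sum_e\kappa(e)(f_x-f_y)^2.$$
All norms and inner products are taken with respect to $\mu$.

**Lemma 9** *Suppose that $\mu(X)\le e^T\min_x\mu(x)$, and let $1\le a\le T$ and $\eta>0$. With polynomially many spectral computations, one can find a nonempty $A\subseteq X$ and a function $\xi\ge0$ supported on $A$, with $\|\xi\|_2=1$, such that:*

1. *$\mathcal E(\xi)\le\eta\ln(\mu(X)/\mu(A))$.*
2. *There is an orthogonal projection $\Pi$ of rank at most $(2T/a)^{O(a)}$ such that, for every $f:X\to\mathbb R$,*
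$$\|(1-\Pi)(\xi f)\|_2^2\le\frac1{\eta a}\sum_e\kappa(e)\,\xi_x\xi_y\,(f_x-f_y)^2.$$

**Proof.** For nonempty $A$, let $\mathcal L_A$ be the self-adjoint operator on functions supported on $A$ whose quadratic form is $\mathcal E$. Let $\lambda(A)$ be its least eigenvalue. The operator
$$H_s=\exp\Big(-\frac s{2\eta}\big(\mathcal L_A-\lambda(A)\big)\Big)$$
has norm 1. Its kernel $k_s(x,y)$ with respect to $\mu$ is symmetric. It is also nonnegative, because the off-diagonal entries of $\mathcal L_A$ are nonpositive.

Call a nonempty set a *candidate* if it has the form $\{y:k_s(x,y)>\theta\}$, where $x\in A$, $\theta>0$, and $s$ is an integer with $1\le s\le\lceil\log_2T\rceil$. Start with $A=X$, where $\lambda(X)=0$. As long as some candidate $A'$ satisfies
$$\lambda(A')+\eta\ln\mu(A')<\lambda(A)+\eta\ln\mu(A),$$
replace $A$ by $A'$. The set shrinks each time, so there are fewer than $|X|$ replacements.

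Fix the final $A$, write $\lambda=\lambda(A)$, and let $\xi$ be a nonnegative unit eigenfunction for $\lambda$. Then $\mathcal E(\xi)=\lambda\le\eta\ln(\mu(X)/\mu(A))$, which is part 1.

We next count the eigenvalues close to $\lambda$. Let $f=k_s(x,\cdot)$, with $s$ in the above range. Put
$$\theta=\frac{\|f\|_2^2}{4T\|f\|_1},\qquad f'=\max\{f-\theta,0\}.$$
Then $\mathcal E(f')\le\mathcal E(f)$ and $\|f'\|_2^2\ge(1-\frac1{2T})\|f\|_2^2$. The support $A'$ of $f'$ is a candidate, and $\mu(A')\le4T\|f\|_1^2/\|f\|_2^2$. Since the process has stopped,
$$\lambda(A')\ge\lambda+\eta\ln\frac{\mu(A)}{\mu(A')}.$$
By part 1 and the assumption on $\mu$, the right side is at most $\eta T$. Multiplying it by $1-\frac1{2T}$ therefore loses at most $\eta/2$. Using $4\sqrt e<7$, we get
$$\mathcal E(f)-\lambda\|f\|_2^2\ge\eta\,\|f\|_2^2\,\ln\frac{\mu(A)\|f\|_2^2}{7T\|f\|_1^2}.\tag{14}$$

Write the eigenvalues of $\mathcal L_A$ as $\lambda+\eta\omega_i$, and put $\Sigma(s)=\sum_ie^{-s\omega_i}$. Summing over the functions $f=k_s(x,\cdot)$ with weights $\mu(x)$ gives
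$$\sum_x\mu(x)\|f\|_2^2=\Sigma(s),\qquad\sum_x\mu(x)\big(\mathcal E(f)-\lambda\|f\|_2^2\big)=-\eta\Sigma'(s),$$
$$\sum_x\mu(x)\|f\|_1^2=\|H_s\mathbf 1_A\|_2^2\le\mu(A).$$
By (14) and the log-sum inequality,
$$-\Sigma'(s)\ge\Sigma(s)\ln\frac{\Sigma(s)}{7T}.$$
In other words, $\psi(s)=\ln(\Sigma(s)/(7T))$ satisfies $-\psi'(s)\ge\psi(s)$ at each integer $s$ in our range. This function is convex, so
$$\psi(s-1)\ge\psi(s)-\psi'(s)\ge2\psi(s).$$
Also $\psi(0)\le\ln|A|\le T$. For $j=\lceil\log_2(T/a)\rceil$ it follows that $\psi(j)\le a$. The number of indices with $\omega_i\le a$ is thus at most
$$e^{ja}\Sigma(j)\le7T\,e^{(j+1)a}=(2T/a)^{O(a)}.$$

Let $\Pi$ be the projection onto the corresponding eigenfunctions. For any $f:X\to\mathbb R$, the product $\xi f$ is supported on $A$, so
$$\eta a\,\|(1-\Pi)(\xi f)\|_2^2\le\mathcal E(\xi f)-\lambda\|\xi f\|_2^2.$$
Now multiply the identity
$$(\xi_xf_x-\xi_yf_y)^2=\xi_x\xi_y(f_x-f_y)^2+(\xi_x-\xi_y)(\xi_xf_x^2-\xi_yf_y^2)$$
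by $\kappa(e)$ and sum over $e$. The last terms add up to $\langle\mathcal L_A\xi,\xi f^2\rangle=\lambda\|\xi f\|_2^2$. This proves part 2. ∎
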